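# ONLINE CHECKPOINTING WITH A GAP TO OPTIMALITY OF MINIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adjoint is computed for an adaptive time integration, checkpoints must be placed before the number of time steps is known. For time steps of equal cost, Stumm and Walther showed how to match the optimal offline schedule for repetition number $r\le2$, and how to exceed it by at most two time steps for $r=3$. We present an online algorithm for all repetition numbers whose gap to optimality is bounded independently of the number $c$ of checkpoints. The gap is zero for $r\le 2$, at most one for $r=3$, at most three for $r=4$, and $O(4^r r^{-3/2})$ in general, the last bound having a very large absolute constant. In the cost model of Stumm and Walther, where the reversal proceeds segment by segment from the stored checkpoints, we prove matching lower bounds. The values one and three are optimal for $c\ge3$, and the smallest worst-case gap is determined up to absolute constant factors for all $c\ge2$ and $r\ge3$.

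**Key words.** online checkpointing, adjoint computation, binomial checkpointing, lower bounds

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction.

The adjoint of a nonlinear evolution is integrated backward in time and needs the forward states in reverse order. If these states do not fit into memory, one keeps $c$ of them as checkpoints and recomputes the others. We consider a forward sweep

**for** $i=0,1,\dots$: $\quad x_{i+1}=F_i(x_i)$, until a stopping criterion holds,

which ends after $l$ steps. The adjoint sweep then requires $x_{l-1},\dots,x_0$.

Put $\beta(c,r)=\binom{c+r}{c}$. The integer $r$ with $\beta(c,r-1)<l\le\beta(c,r)$ is the *repetition number*. If $l$ is known, the binomial schedules of Griewank and Walther [3] minimize the number of evaluated time steps. With adaptive time stepping $l$ is unknown, and the checkpoints have to be chosen online. The number of additional evaluations caused by this is the *gap to optimality*.

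Heuveline and Walther [4] gave an online algorithm for $r\le2$. Stumm and Walther [6] proved that its gap is zero and extended it to $r=3$ with a gap of at most two. For larger $r$ they refer to the algorithm of Wang, Moin, and Iaccarino [7], which attains the minimal repetition number for every $l$. By itself this property only limits the gap to $\beta(c+1,r-1)-r$, which grows like $c^{r-1}$. We know of no earlier bound independent of $c$ for any $r\ge4$. The procedure of [5] is heuristic, and the online problem of [1, 2] has a different objective, namely the largest distance between checkpoints.

This paper extends the results of [6] to all $r$ and improves them for $r=3$. For $0\le m\le r$, let

$$B(m,r)=\frac{r-m+1}{r+1}\,\beta(m,r)$$

be the ballot number. It is nondecreasing in both arguments, and $B(r,r)=\Theta(4^rr^{-3/2})$ is the Catalan number. For every $c\ge2$ we construct one algorithm, which needs no bound on $l$, whose gap is

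- at most $0$, $1$, and $3$ for $r\le2$, $r=3$, and $r=4$, respectively;
- less than $\beta(\min\{c,2r-1\},r-1)$, and hence less than $l$;
- at most an absolute constant times $B(\min\{c,r\},r)$.

In the cost model of [6], we show that the first bounds are optimal for $c\ge3$ and that the last has the optimal order for all $c\ge2$, $r\ge3$. The constant in the last bound is very large, so its role is to identify the order of growth.

We assume throughout that all time steps have the same cost and that access to checkpoints is free. The segmentwise cost count is taken from [6], and the idea of attaching integer levels to states comes from [7]. The new ingredient is a reduction of online checkpointing to the construction of certain ordered trees.

Section 2 contains the algorithm and the upper and lower bounds. Section 3 gives a numerical illustration, and section 4 concludes.

## 2. Online checkpointing.

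We start from the offline optimum. Evaluations that form part of an adjoint step are not counted.

**THEOREM 2.1** (optimal offline checkpointing [3]). *The minimal number of time step evaluations needed to reverse $l$ steps with $c$ checkpoints, one of which holds $x_0$, is $t(c,l)=rl-\beta(c+1,r-1)$, where $r$ is the repetition number.*

With $z_+=\max\{z,0\}$ and $t(c,0)=0$, this can be written as

$$t(c,l)=\sum_{k\ge0}\bigl(l-\beta(c,k)\bigr)_+ .\tag{2.1}$$

As in [6], the state $x_{l-1}$ is still in working memory when the stopping criterion is tested at $x_l$. If the integration continues, an *online strategy* may store $x_{l-1}$ and may delete checkpoints other than $x_0$. It never holds more than $c$ checkpoints and performs no recomputation during the forward sweep. For $l\le c+1$ all states can be kept, so we assume $l\ge c+1$ and $c\ge2$.

At the $l$th test, list the stored indices in increasing order as $0=p_c,p_{c-1},\dots,p_1$, and put $p_0=l-1$. If fewer than $c$ states are stored, the list is padded with $l-1$. We call $j$ the *rank* of $p_j$ and set $d_j=p_{j-1}-p_j$. The segment of length $d_j$ is reversed optimally with $j$ checkpoints. Therefore

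$$\operatorname{gap}(l)=l-1+\sum_{j=1}^ct(j,d_j)-t(c,l).\tag{2.2}$$

This is the count of [6, (2.4)], with the final step separated from the last segment.

For $\rho\ge1$, the range $\beta(c,\rho)\le l\le\beta(c,\rho+1)$ is called *phase $\rho$*. Apart from its left endpoint it has repetition number $r=\rho+1$. Within a phase we write

$$L_j=\beta(j,\rho-1),\qquad U_j=\beta(j,\rho),$$

so that $U_j=U_{j-1}+L_j$ and $U_j/U_{j-1}=1+\rho/j$. The symbol $[a,b]$ denotes an interval of integers.

**PROPOSITION 2.1** (gap formula). *In phase $\rho$ one has $\operatorname{gap}(l)=\sum_{j=1}^c\varphi_j(d_j)$, where*

$$\varphi_j(d)=\sum_{0\le k<\rho}\bigl(\beta(j,k)-d\bigr)_++\sum_{k\ge\rho}\bigl(d-\beta(j,k)\bigr)_+ .$$

*The function $\varphi_j$ is convex, vanishes on $[L_j,U_j]$, and satisfies $\varphi_j(0)=L_{j+1}$.*

*Proof.* We have $\sum_{k<\rho}\beta(j,k)=L_{j+1}$, so (2.1) gives $t(j,d)=\varphi_j(d)+\rho d-L_{j+1}$. Insert this into (2.2) and use

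$$\sum_{j=1}^c d_j=l-1,\qquad \sum_{j=1}^cL_{j+1}=\beta(c+1,\rho)-\rho-1,\qquad t(c,l)=(\rho+1)l-\beta(c+1,\rho).$$

The remaining statements follow from the definition of $\varphi_j$. ∎

### 2.1. Online checkpointing from trees.

A *tree of level* $0$ is a single node of size one. A tree of level $j\ge1$ is a root whose children form a nonempty sequence of trees of level $j-1$. Its size is the sum of their sizes. A *partial sum* of a node is the total size of its first $k$ children, for some $k\ge1$. For fixed $\rho$, the *penalty* of a finite family of trees is

$$\sum_{j\ge1}\max\{\varphi_j(d): d\text{ is a partial sum of a node of level }j\text{ in the family}\},$$

where levels that do not occur contribute zero.

Suppose that for each $\rho\ge0$ we have chosen trees $T_{c-1},\dots,T_0$, where $T_j$ has level $j$ and size $\beta(j,\rho)$. For $\rho=0$ they are paths. Their sizes add up to $\beta(c,\rho+1)-\beta(c,\rho)$. We lay them out in this order on the indices $\beta(c,\rho),\dots,\beta(c,\rho+1)-1$, one leaf per index. The *height* $h(i)$ of an index $i\ge1$ is the largest level of a node that begins at $i$, and $h(0)=c$. In particular, $h(i)=c-i$ for $i\le c$.

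**Algorithm A:** Online checkpointing for arbitrary $r$.

**Start:** Compute $x_1,\dots,x_c$, store $x_0,\dots,x_{c-1}$, and set $p_j=c-j$ for $1\le j\le c$.

**for** $l=c+1,c+2,\dots$

1. Evaluate $x_l=F_{l-1}(x_{l-1})$ and set $p_0=l-1$.
2. **If** the stopping criterion holds, **then** start the reversal.
3. Find the smallest $q\ge0$ with $h(p_q)=q$.
4. **If** $q>0$, **then** overwrite the state with index $p_q$ by $x_{l-1}$ and replace $(p_q,\dots,p_1)$ by $(p_{q-1},\dots,p_0)$.

Thus the height of a state is the largest rank it may reach. The heights depend on $c$ but not on the final number of steps.

**PROPOSITION 2.2** (reduction to trees). *Algorithm A is well defined. In phase $\rho$, its gap is at most the penalty of the trees $T_{c-1},\dots,T_0$ chosen for $\rho$.*

*Proof.* We first show that at every test

$$p_j=\max\{i<p_{j-1}:h(i)\ge j\},\qquad 1\le j\le c.\tag{2.3}$$

This holds for $l=c+1$. Assume it for $l$. Since $p_{c-1}>0$, we have $h(p_{c-1})=c-1$. So $q$ exists and $q<c$. For $j<q$ we have $h(p_j)\ge j+1$, and (2.3) for $l+1$ assigns rank $j+1$ to $p_j$. The index $p_q$ is skipped because its height is $q$, and the higher ranks are unchanged. This is step 4, so (2.3) follows by induction.

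For $j<c$, the tree of level $j$ chosen for $\rho-1$ begins at $b_j=U_c-U_j$. Put $b_c=0$. For $l=U_c$, equation (2.3) gives $p_j=b_j$, and no $p_j$ ever decreases. Now let $l$ lie in phase $\rho$, and fix $j\ge1$.

*Case $p_j<U_c$.* The only index in $[b_j,U_c-1]$ of height at least $j$ is $b_j$. Hence $p_j=b_j$. In the same way, either $p_{j-1}=b_{j-1}$ or $p_{j-1}\ge U_c$. In the latter case $p_{j-1}=U_c$. For $j<c$ this follows from (2.3) and $h(U_c)=c-1$, and for $j=c$ it holds because no later index of these trees has height $c-1$. Thus $d_j\in\{L_j,U_j\}$ and $\varphi_j(d_j)=0$.

*Case $p_j\ge U_c$.* Here $p_j$ is the first index of a node $v$ of level $j$ in one of the current trees. Let $i$ be the index immediately after $v$. If $v$ is not the root of $T_j$, then $h(i)\ge j$. If it is, then all indices of the current trees beyond $i$ have height less than $j-1$. In both cases $p_{j-1}\le i$. Since $h(p_{j-1})\ge j-1$, the distance $d_j$ is a partial sum of $v$.

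Proposition 2.1 now proves the assertion. ∎

The phases can therefore be treated independently. From now on $\rho\ge1$ is fixed.

### 2.2. Explicit bounds for the gap.

We use two constructions. In a *plain tree* of level $j$, all children are plain trees of size $U_{j-1}$, except that the last one may be smaller. If a node of level $j$ has size at most $U_j$, its partial sums satisfy $\varphi_j(d)\le\varphi_j(0)$. Hence a family of plain trees of levels $j\le J$ and sizes at most $U_j$ has penalty at most

$$L_2+\dots+L_{J+1}<U_{J+1}.\tag{2.4}$$

The second construction adds levels without adding penalty. Suppose that trees of level $J$ have been chosen for all sizes in a set $A_J$. For $j>J$ define

$$A_j=\{a+b\le U_j:\ a\in A_{j-1},\ a\ge L_j,\ b\in A_{j-1}\cup\{0\}\}.\tag{2.5}$$

The size $a+b$ is realized by a root with children of sizes $a$ and $b$, where the second child is omitted if $b=0$. Its partial sums lie in $[L_j,U_j]$, so the levels above $J$ contribute no penalty. It remains to ensure that $U_j\in A_j$.

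**PROPOSITION 2.3** (continuation). *If $j\ge2\rho+1$ and $A_{j-1}\supseteq[L_{j-1},U_{j-1}]$, then $A_j=[L_j,U_j]$.*

*Proof.* We have $L_j/U_{j-2}=\rho(j+\rho-1)/(j(j-1))\le1$. Let $n\in[L_j,U_j]$. If $n\le U_{j-1}$, take $a=n$ and $b=0$. Otherwise take $a=L_j$ and $b=n-L_j$. Then $L_{j-1}=U_{j-1}-U_{j-2}\le b\le U_{j-1}$. ∎

**THEOREM 2.2** (explicit gap). *The trees can be chosen such that, for every $l$ with repetition number $r$, Algorithm A satisfies*

(a) $\operatorname{gap}(l)=0$ *for* $r\le2$, $\operatorname{gap}(l)\le1$ *for* $r=3$, *and* $\operatorname{gap}(l)\le3$ *for* $r=4$;

(b) $\operatorname{gap}(l)<\beta(\min\{c,2r-1\},r-1)$.

*Proof.* The case $r=1$ is trivial. For (b), let $J=\min\{c-1,2\rho\}$. Use plain trees up to level $J$, with $A_J=[L_J,U_J]$, and use Proposition 2.3 for any higher levels. The bound is then (2.4).

For (a), take $J=1$ and note that $\varphi_1(1)=\varphi_1(2\rho)=\binom\rho2$. By convexity, any set $A_1\subseteq[1,2\rho]$ has penalty at most $\binom\rho2$, which equals $0,1,3$ for $\rho=1,2,3$.

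*Case $\rho=1$.* From $A_1=[1,2]$ we get $A_2=[1,3]$.

*Case $\rho=2$.* From $A_1=[1,3]$ we get $A_2=[3,6]$, $A_3=[4,10]$, and $A_4=[5,15]$.

*Case $\rho=3$.* From $A_1=[1,6]$, repeated use of (2.5) gives the following sets.

| $j$ | $[L_j,U_j]$ | $A_j$ contains |
|---|---|---|
| 2 | $[6,10]$ | $[6,10]$ |
| 3 | $[10,20]$ | $\{10\}\cup[16,20]$ |
| 4 | $[15,35]$ | $[16,20]\cup[26,30]\cup[32,35]$ |
| 5 | $[21,56]$ | $[26,30]\cup[32,35]\cup[42,56]$ |
| 6 | $[28,84]$ | $[42,84]$ |
| 7 | $[36,120]$ | $[42,120]$ |
| 8 | $[45,165]$ | $[45,165]$ |

In each case $U_j\in A_j$ for the listed levels, and Proposition 2.3 applies to all later ones. Choosing for each $\rho$ the family with the smaller penalty gives (a) and (b) simultaneously. ∎

### 2.3. A gap of minimal order.

Bound (b) is wasteful because it accepts a penalty on all levels up to $2\rho$. We now confine the penalty to levels at most $\rho+K$, where

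$$M=2^{39},\qquad K=100M.$$

We make no attempt to optimize these values. All implied constants below are absolute.

**PROPOSITION 2.4** (balanced trees). *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $J\ge1$ and $\varepsilon=(|\rho-J|+1)/\rho\le\varepsilon_0$. Then there is a family of penalty $O(\varepsilon U_J)$ that contains*

1. *a tree of level $j$ and size $U_j$ for every $j\le J$;*
2. *a tree of level $J$ and size $U_J-\delta$ for every integer $\delta\ge0$ with $U_t-2\varepsilon U_J\le\delta\le U_t$ for some $0\le t<J$.*

*Proof.* Put $\kappa=\lceil\log_2(1/\varepsilon)\rceil$, $I=J-\kappa$, and $D_s=2^{s-J}U_J$. By taking $\varepsilon_0$ small, we make $(\kappa+2)^2\varepsilon$ as small as needed and $\rho\ge1/\varepsilon$ as large as needed. For $I\le s\le J$ we have $U_s/U_{s-1}=2(1+O((J-s+1)\varepsilon))$. Multiplying these ratios gives

$$U_s=D_s\bigl(1+O((J-s+1)^2\varepsilon)\bigr),\qquad L_s=D_{s-1}\bigl(1+O((J-s+1)^2\varepsilon)\bigr).\tag{2.6}$$

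In particular, $U_I=O(\varepsilon U_J)$. For $j\le I$ we use plain trees.

For each remaining tree, of level $j$ and size $n$, we choose a number $N$ of pieces:

- in item 1, $N=2^{j-I}$;
- in item 2 with $t\le I$, $N=2^\kappa$;
- in item 2 with $t>I$, $N=2^\kappa-2^{t-I}$.

In item 2, (2.6) shows that $n=ND_I+O(\varepsilon U_J)$, and $ND_I\ge U_J/2$. Thus in all cases

$$n/N=D_I\bigl(1+O((J-j+1)^2\varepsilon)\bigr).$$

Cut the $n$ leaves at the positions $\lfloor kn/N\rfloor$, and make each piece a plain tree of level $I$. The nodes of level $i>I$ are formed by grouping $2^{i-I}$ pieces at a time from the left. By the choice of $N$, the last group contains at least half this number.

Each piece has size at most $\frac32U_I\le\beta(I,\rho+1)$. So level $I$ contributes at most $\max\{L_{I+1},U_I/2\}$ to the penalty. By (2.4), the levels up to $I$ together contribute $O(U_I)=O(\varepsilon U_J)$.

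On a level $i$ with $I<i\le j$, every partial sum $d$ consists of between $2^{i-I-1}$ and $2^{i-I}$ consecutive pieces. By (2.6), its distance from $[L_i,U_i]$ is $O((J-i+1)^2\varepsilon D_i)$. This bound absorbs the rounding error because $\varepsilon D_I\ge1$. The numbers $\beta(i,\rho-2)$ and $\beta(i,\rho+1)$ are close to $L_i/2$ and $2U_i$, so $d$ lies between them, and $\varphi_i(d)$ equals that distance. Summation over $i$ gives $O(\varepsilon U_J)$. ∎

Between the levels $\rho$ and $2\rho$ the sets $A_j$ have holes. The next proposition shows that the holes never obstruct the construction.

**PROPOSITION 2.5** (intermediate levels). *Let $\rho$ be sufficiently large, let $J=\rho+K$, and let $A_J$ be the set of sizes in item 2 of Proposition 2.4. Then $U_j\in A_j$ for $J\le j\le2\rho$, and $A_{2\rho}=[L_{2\rho},U_{2\rho}]$.*

*Proof.* Define

$$W_j=U_j-L_{j+1}=2U_j-U_{j+1}=\frac{j+1-\rho}{j+1}\,U_j,\qquad e_j=\frac{U_j}{\rho}.$$

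For $1\le j\le2\rho$ we have $e_{j-1}\le\frac23e_j$ and $L_j\ge U_j/3$. For $J\le j\le2\rho$ we also have $W_j\ge50Me_j$ and $W_{j+1}\le4W_j$. On these levels put

$$\Delta_j=\{U_j-n:n\in A_j\},\qquad X_j=\{W_j-\delta:\delta\in\Delta_j,\ \delta\le W_j\}.$$

Taking $a=L_{j+1}+x$ and $b=U_j-\delta$ in (2.5) shows that

$$\delta\in\Delta_j\cup\{U_j\},\quad x\in X_j,\quad \delta\ge x\quad\Longrightarrow\quad\delta-x\in\Delta_{j+1}.\tag{2.7}$$

We construct, by induction on $j\in[J,2\rho]$, integers $0\le\lambda_j\le\sigma_j$ with

$$X_j\supseteq\{\lambda_j\}\cup[\sigma_j,W_j],\qquad\sigma_j\le2Me_j,\qquad\lambda_j\le2^{31}e_j.\tag{2.8}$$

Set $\lambda_s=\sigma_s=0$ for $s<J$. Note that (2.8) gives $\sigma_j\le W_j/25$ and $W_j\in X_j$. The latter means $U_j\in A_j$. Fix $j$, and assume (2.8) on the levels $J,\dots,j-1$.

*Step 1: intervals in $\Delta_j$.* For $0\le t<j$ let

$$\Lambda_t=\sigma_t+\sum_{s=t+1}^{j-1}\lambda_s,\qquad\Omega_t=\sum_{s=t}^{j-1}W_s-U_t,\qquad Z_t=[-\Omega_t,\ U_t-\Lambda_t].$$

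We claim that $\Delta_j$ contains every nonnegative element of $Z_t$.

If $t\ge J$, then (2.7) gives $[U_t-W_t,U_t-\sigma_t]\subseteq\Delta_{t+1}$. If $t<J$, we start instead from $[U_t-2W_J,U_t]$, whose nonnegative part lies in $\Delta_J$ because $W_J\le\varepsilon U_J$. In this case we also note that $\sum_{s=t}^{J-1}W_s\le2W_J$.

Now apply (2.7) repeatedly. If $[y,z]$ has length at least $\sigma_s$, then $[y,z]-X_s$ contains $[y-W_s,z-\lambda_s]$. The new interval has length at least $\frac{24}{25}W_s$, which exceeds $\sigma_{s+1}$ whenever a further step is needed. The starting intervals satisfy the same length condition. This proves the claim.

From (2.8), the geometric decay of $e_s$, and $\frac89+2^{-7}<0.9$, we obtain

$$\Lambda_t\le0.9Me_j\quad(t\le j-2),\qquad\Lambda_{j-1}\le2Me_j.\tag{2.9}$$

Since $U_{t+1}+W_t=2U_t$, the left endpoint of $Z_{t+1}$ is $U_t-\Omega_t$. Consequently, for $t\le j-2$,

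$$\Omega_t\ge\Lambda_t\quad\Longrightarrow\quad[0,U_{t+1}-\Lambda_{t+1}]\subseteq\Delta_j.\tag{2.10}$$

A direct calculation gives $(\rho+1)W_s=(s-\rho)U_{s+1}-(s-\rho-1)U_s$. Summing over $s$ yields

$$(\rho+1)\Omega_t=(j-\rho-1)U_j-tU_t=(j+1)W_j-tU_t-2U_j.$$

Hence, if $t\ge0.99(\rho+1)$ and $U_t\le W_j$, then

$$\Omega_t\ge0.99(W_j-U_t)-2e_j.\tag{2.11}$$

*Step 2: critical levels.* For $1\le\mu\le\bar\mu=\lceil3\ln\rho\rceil$ and $s\in[J,2\rho]$, define $G_\mu(s)=(W_s-U_{s-\mu})/e_s$. With $\pi=U_{s-\mu}/U_s\le(2/3)^\mu$, one computes for $s>J$ that

$$G_\mu(s)-G_\mu(s-1)=\frac{\rho^2}{s(s+1)}\left(1-\mu\pi\,\frac{s+1}{s+\rho-\mu}\right).$$

As $\rho\to\infty$, the first factor lies between $\frac14-o(1)$ and $1$. Moreover, $\mu\pi\le\frac89$ and $(s+1)/(s+\rho-\mu)\le\frac23+o(1)$. Since $\frac14\cdot\frac{11}{27}>\frac1{10}$, for large $\rho$ we get

$$\tfrac1{10}\le G_\mu(s)-G_\mu(s-1)\le1.\tag{2.12}$$

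Furthermore, $G_1(s)=-(L_{s+1}-L_s)/e_s\le-\rho/7$ and $G_{\bar\mu}(s)\ge50M-1$.

Let the *type* of $s$ be the least $\mu$ with $G_\mu(s)>-1$. It lies in $[2,\bar\mu]$ and is nonincreasing in $s$. Call a level $s$ of type $\mu$ *critical* if $G_\mu(s)<M$. As part of the induction, we will have $\sigma_s=0$ on all noncritical levels.

Critical levels of different types are far apart. Precisely, we claim:

$$\text{if }|G_\mu(j)|\le2M\text{ and all levels in }[J,j-1]\text{ have type}>\mu,\text{ then }\sum_{s<j}\sigma_s\le e_j.\tag{2.13}$$

Indeed, in this situation $U_{j-\mu}\ge48Me_j$. So for $\mu'>\mu$,

$$G_{\mu'}(j)\ge G_\mu(j)+L_{j-\mu}/e_j\ge14M.$$

By (2.12), every critical level $s<j$ satisfies $j-s>13M$. The sum in (2.13) is therefore at most $6M(2/3)^{13M}e_j\le e_j$.

*Step 3: the induction step.* Let $j$ have type $\mu$, and put $t=j-\mu$ and $G=G_\mu(j)$. Then

$$W_j=U_t+Ge_j,\qquad U_{t+1}\ge W_j+e_j,\qquad t-1\ge0.99(\rho+1).$$

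Since $U_{t-1}\le\frac23U_t\le\frac23(W_j+e_j)$, inequalities (2.11) and (2.9) give $\Omega_{t-1}\ge Me_j\ge\Lambda_{t-1}$. By (2.10),

$$[0,U_t-\Lambda_t]\subseteq\Delta_j.\tag{2.14}$$

*Case 1* ($-1<G<2$). Put $\lambda_j=\sigma_j=(W_j-U_t+\Lambda_t)_+$. The inclusion in (2.8) follows from (2.14). To bound $\lambda_j$, write $S_s=\sum_{i<s}\sigma_i$. By (2.12), the levels of type $\mu$ that fall under Case 1 are the first levels of that type, and there are at most $30$ of them. At the first one, (2.13) gives $S_s\le e_s$. At each of them $\sigma_s\le S_s+2e_s$, so the quantity $S_s/e_s+2$ at most doubles from one level to the next. Hence $\lambda_j\le3\cdot2^{29}e_j$, and (2.8) holds.

*Case 2* ($2\le G<M$). Put $\sigma_j=W_j-U_t+\Lambda_t\le1.9Me_j$ and $\lambda_j=0$. In view of (2.14), we only need $W_j\in\Delta_j$. By (2.11), the left endpoint of $Z_{t+1}$ is at most $U_t+2e_j\le W_j$. By (2.9), its right endpoint is at least

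$$\tfrac32U_t-2Me_j\ge\tfrac32(W_j-Me_j)-2Me_j\ge W_j.$$

So $W_j\in Z_{t+1}$, as required.

*Case 3* ($G\ge M$). Now (2.11) and (2.9) give $\Omega_t\ge\Lambda_t$, so $[0,U_{t+1}-\Lambda_{t+1}]\subseteq\Delta_j$. We show that this interval contains $[0,W_j]$. If $U_{t+1}-W_j\ge2Me_j$, this follows from (2.9). Otherwise $|G_{\mu-1}(j)|\le2M$, while all earlier levels have type at least $\mu$. Then (2.13) gives $\Lambda_{t+1}\le e_j\le U_{t+1}-W_j$. Thus we may put $\lambda_j=\sigma_j=0$.

This completes the induction. Finally, for $j=2\rho-1$ and $j=2\rho$ we have $G_2(j)=(\frac12-\frac49+o(1))\rho\ge M$. Both levels have type $2$ and fall under Case 3. For $j=2\rho$ this gives $\Lambda_{j-1}=\sigma_{j-1}=0$ and $[0,U_{j-1}]\subseteq\Delta_j$, that is, $A_j=[L_j,U_j]$. ∎

**THEOREM 2.3** (upper bound for all $r$). *There is an absolute constant $C$ with the following property. For every $c\ge2$, the trees can be chosen such that Algorithm A satisfies Theorem 2.2 and, for all $r\ge1$ and $l\le\beta(c,r)$,*

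$$\operatorname{gap}(l)\le C\,B(\min\{c,r\},r).$$

*In particular, $\operatorname{gap}(l)=O(4^rr^{-3/2})$ uniformly in $c$.*

*Proof.* By the monotonicity of $B$, we may assume that $r=\rho+1$ is the repetition number of $l$. For bounded $\rho$, the assertion follows from Theorem 2.2(b). Let $\rho$ be large, and put $J=\min\{c-1,\rho+K\}$ and $\varepsilon=(|\rho-J|+1)/\rho$.

*Case $J\le\rho$.* Here $J=c-1$, $c\le r$, and $\varepsilon=(r-c+1)/\rho$. If $\varepsilon\le\varepsilon_0$, Proposition 2.4 gives the penalty $O(\varepsilon U_J)$. Otherwise (2.4) gives a penalty less than $U_c\le\varepsilon U_c/\varepsilon_0$. Both are $O(\varepsilon U_c)=O(B(c,r))$.

*Case $J>\rho$.* Here $c>r$ and $\varepsilon\le(K+1)/\rho\le\varepsilon_0$. Proposition 2.4 provides the trees up to level $J$. Propositions 2.5 and 2.3 provide any higher ones without further penalty. Since $U_J\le2^KU_\rho$, the penalty is $O(U_\rho/\rho)=O(B(r,r))$.

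For each $\rho$, choose the family of least penalty among those constructed, and apply Proposition 2.2. ∎

### 2.4. Lower bounds.

The obstruction is that deleting a checkpoint raises the rank of all later ones, while their distances stay the same.

**THEOREM 2.4** (lower bounds). *Let $c\ge2$ and $r\ge3$. For any online strategy, let $\Gamma$ be the maximum of the gap* (2.2) *over $l\le\beta(c,r)$. Then*

$$\Gamma\ge\tfrac1{512}\,B(\min\{c,r\},r).$$

*If $c\ge3$, then also $\Gamma\ge\binom{r-1}2$.*

*Proof.* Let $\rho=r-1$, and let $a_j(l)=l-p_j=1+d_1+\dots+d_j$ be the age of the checkpoint of rank $j$. The indices stored at test $l+1$ form a subset of $\{p_c,\dots,p_0\}$, and ranks are counted down from the left. Hence, for $j\ge1$,

$$\text{either }p_j\text{ is unchanged or }a_j(l+1)\le a_{j-1}(l)+1.\tag{2.15}$$

Next, sum the terms of $\varphi_1,\dots,\varphi_j$ that belong to the same $k$, and use $1+\sum_{i=1}^j\beta(i,k)=\beta(j,k+1)$. In any phase $\rho'\le\rho$ this gives

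$$\Gamma\ge\sum_{1\le k\le\rho'}\bigl(\beta(j,k)-a_j\bigr)_++\sum_{k>\rho'}\bigl(a_j-\beta(j,k)\bigr)_+.\tag{2.16}$$

First, let $c\ge3$. If $p_1$ changes during phase $\rho$, then $d_1\le1$ immediately afterward. If it does not, then $d_1$ reaches at least the length of the phase, which is $\beta(c-1,\rho+1)\ge2\rho$. In both cases $\varphi_1(d_1)\ge\binom\rho2$ at some test. This proves the second assertion. For the first, we distinguish two cases.

*Case $\rho<40c$.* Put $j=\min\{c-1,\rho\}$. Throughout phase $\rho$, inequality (2.16) gives

$$\beta(j,\rho)-\Gamma\le a_j\le\beta(j,\rho+1)+\Gamma,\qquad a_{j-1}\le\beta(j-1,\rho+1)+\Gamma.$$

If $p_j$ changes, then (2.15) yields

$$2\Gamma\ge\beta(j,\rho)-\beta(j-1,\rho+1)-1=B(j,\rho)-1.$$

If it does not, then $a_j$ grows by $\beta(c-1,\rho+1)\ge\beta(j,\rho+1)$, so $2\Gamma\ge\beta(j,\rho)\ge B(j,\rho)$. Since $B(j,\rho)\ge2$, both alternatives give $\Gamma\ge B(j,\rho)/4$. Finally, $j+1=\min\{c,r\}$ and

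$$\frac{B(j+1,\rho+1)}{B(j,\rho)}\le\frac{j+\rho+2}{j+1}\cdot\frac{j+\rho+1}{\rho+1}\le41\cdot2.$$

*Case $\rho\ge40c$.* Put $\nu=\lfloor\rho/(8c)\rfloor\ge5$ and $u=\beta(c-1,\rho)$. For $j\le c$ and $|k-\rho|\le2\nu$, the numbers $\beta(j,k)$ and $\beta(j,\rho)$ differ by a factor of at most $(1+2c/\rho)^{2\nu}<2$. Consider the phases $\rho-\nu,\dots,\rho$. Keeping $\nu$ terms of either sum in (2.16), we obtain in all of them

$$\tfrac12\beta(j,\rho)-\Gamma/\nu\le a_j\le2\beta(j,\rho)+\Gamma/\nu.$$

Suppose that $\Gamma\le\nu u/8$. Then $\frac38u\le a_{c-1}\le\frac{17}8u$. Since $\beta(c-2,\rho)\le u/40$ and $u>80$, we also have $a_{c-2}+1<\frac38u$. By (2.15), $p_{c-1}$ does not change during these phases. But their total length is at least $(\nu+1)u/2\ge3u$, which contradicts the upper bound on $a_{c-1}$. Therefore

$$\Gamma>\frac{\nu u}8\ge\frac{\rho u}{128c}\ge\frac{\beta(c,\rho)}{256}\ge\frac{B(c,r)}{512}.\qquad∎$$

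Hence the values $1$ and $3$ in Theorem 2.2 are optimal for $c\ge3$. By Theorems 2.3 and 2.4, the smallest worst-case gap over $l\le\beta(c,r)$ is $\Theta(B(\min\{c,r\},r))$ for all $c\ge2$ and $r\ge3$.

## 3. Numerical illustration.

The following values are calculated from the formulas above. They are not runtime measurements.

Let $c=4$ and $\rho=2$, which is the setting of [6, Fig. 2.6]. The root of $T_3$ is split as $10=4+6$, and the nodes of level two are split as $4=3+1$ and $6=3+3$. The positive heights in $[15,34]$ are

$$h(15)=3,\qquad h(19)=h(25)=2,\qquad h(18)=h(22)=h(28)=h(31)=1.$$

Table 3.1 shows the resulting run of Algorithm A.

**TABLE 3.1.** *Checkpoints and gaps for $c=4$.*

| $l$ | stored indices | gaps |
|---|---|---|
| 15, 16 | 0, 5, 9, 12 | 0, 0 |
| 17–19 | 0, 5, 9, 15 | 1, 0, 0 |
| 20 | 0, 5, 15, 18 | 1 |
| 21–23 | 0, 5, 15, 19 | 1, 0, 0 |
| 24–26 | 0, 15, 19, 22 | 1, 0, 0 |
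| 27–29 | 0, 15, 19, 25 | 1, 0, 0 |
| 30–32 | 0, 15, 25, 28 | 1, 0, 0 |
| 33–35 | 0, 15, 25, 31 | 1, 0, 0 |

Table 3.2 compares Theorem 2.2 with the bound $\beta(c+1,r-1)-r$ that follows from a minimal repetition number alone.

**TABLE 3.2.** *Upper bounds for the gap.*

| $c$ | 10 | 40 | 160 |
|---|---|---|---|
| $r=4$, minimal repetition number | 360 | 13240 | 721760 |
| $r=4$, Theorem 2.2(a) | 3 | 3 | 3 |
| $r=5$, minimal repetition number | 1360 | 148990 | 29772760 |
| $r=5$, Theorem 2.2(b) | 714 | 714 | 714 |

For example, with 160 checkpoints, every run of up to $\beta(160,4)=29051001$ steps is reversed with at most three evaluations more than the offline optimum. The guarantee of [6] ends at $708561$ steps.

## 4. Conclusion and outlook.

For time steps of equal cost, the price of not knowing the number of steps can be bounded in terms of the repetition number alone. In the cost model (2.2), the smallest worst-case gap is exactly $1$ for $r=3$ and exactly $3$ for $r=4$ when $c\ge3$. It has order $B(\min\{c,r\},r)$ for all $c\ge2$ and $r\ge3$.

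Algorithm A controls the total number of evaluations. Unlike the algorithm of [7], it may evaluate some steps more than $r$ times when $r\ge4$. The constant in Theorem 2.3 is too large for practical estimates, and the exact gaps for $r\ge5$ remain open. Finally, the upper bounds remain valid in more permissive models, but Theorem 2.4 is proved only for (2.2). It does not cover strategies that discard or move checkpoints before reversing the later segments. Whether such strategies can achieve a gap of smaller order is a natural next question.
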